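# Pairwise convex minimisation and the spatial median of incomplete data in almost-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider sums of $N$ convex Lipschitz functions, each depending on two variables and given through values and subgradients. Such a sum is shown to be minimisable over a box, to normalised accuracy $\varepsilon$, in an expected $N^{1+o(1)}\log^{O(1)}(1/\varepsilon)$ arithmetic operations and evaluations. The proof is a deterministic reduction to polylogarithmically many ordinary minimum-cost flow problems. It follows that a $(1+\varepsilon)$-approximate spatial median of incomplete data can be found in time almost linear in the number of observed entries, for every pattern of missing values, all diagonal weights, and all $\ell_q$ norms with $1\le q\le\infty$. We also obtain $\varepsilon$-feasible, $\varepsilon$-optimal solutions, in almost-linear time, of generalised minimum-cost flow problems and of bounded linear programs with two non-zeros per row or per column. These last bounds depend polylogarithmically on the magnitude of the data.

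**Keywords:** spatial median, incomplete data, two variables per inequality, generalised flow, complexity

**Mathematics subject classification:** 90C25, 90B85, 90C35, 68Q25

## 1 Introduction

This paper concerns convex minimisation problems whose terms involve two variables each. They have the form

$$\min_{p\in[-1,1]^m}\ \sum_{k=1}^N\varphi_k(p_{i(k)},p_{j(k)})-v^Tp, \tag{1}$$

for convex Lipschitz functions $\varphi_k$ on the square and a tilt $v\in\mathbb R^m$. We assume nothing about the graph formed by the pairs $(i(k),j(k))$, and we require neither smoothness nor strong convexity.

Our motivation is the spatial median of incomplete data. It minimises

$$f(p)=\sum_{i=1}^n\|W_i(p-a_i)\|_{q_i}, \tag{2}$$

where the non-negative diagonal matrix $W_i$ has a zero for each missing field of $a_i$. The Euclidean case is studied in [23], and statistical questions in [11]. Valkonen and Kärkkäinen [24] showed that several clustering problems amount to minimising $f-\nu$ for a convex $\nu$, and applied Weiszfeld steps to the tilted functions $f(p)-v^Tp$. Their convergence results are partial, give no rate, and restrict how the observed fields of different points may overlap. For complete Euclidean data, on the other hand, Cohen, Lee, Miller, Pachocki and Sidford [6] compute a $(1+\varepsilon)$-approximate median in time $O(nm\log^3(n/\varepsilon))$. Their method relies on the Hessian being close to a multiple of the identity minus a matrix of rank one. This property is lost when data are missing, and general interior point methods for sums of norms [26] have superlinear bounds.

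With one auxiliary variable per data point, (2) takes the form (1). We prove that every problem (1) whose terms are 1-Lipschitz in each variable can be solved to additive accuracy $\varepsilon$ in an expected

$$N^{1+o(1)}\log^{O(1)}(1/\varepsilon)$$

real arithmetic operations and evaluations of values and subgradients. Here we normalise so that $m\le2N$ and $\|v\|_1\le2N$. For (2) this gives a relative error $\varepsilon$, with $N$ the number of observed entries. That bound is independent of the data, the weights and the exponents.

When the terms depend only on differences $p_i-p_j$, problem (1) is dual to a convex-cost flow problem. The almost-linear time flow algorithms [4, 3] belong to this case, and we use them as a subroutine. Nearly-linear bounds are also known for certain problems in which a Laplacian or M-matrix quadratic form is combined with separable terms [5, 17].

Terms of the form $\max\{0,\alpha p_i+\beta p_j-b\}$ give linear programs with two variables per inequality. Their duals are the generalised minimum-cost flow problems, in which flow is multiplied by a gain along each arc. These programs have a strongly polynomial algorithm [7]. For approximate solution, the best earlier bounds that we know are, up to logarithmic factors, $N^{3/2}$ and $N\sqrt m$ for lossy networks [8, 16], and more recently $N+m^{3/2}$ [14]. All three are $N^{3/2}$ for sparse networks. For concave gains, [25] gives a roughly quadratic bound. For general terms $\varphi_k$, a nearly-linear number of evaluations is known to suffice [10], but that result does not give a comparable running time.

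Two arguments carry the proof. The first, Theorem 1, absorbs the constant term of each inequality into its gain while a vector of upper bounds is lowered. The violation that this causes grows only additively, so a final rescaling repairs it at the cost of a logarithmic factor. The second, Lemma 4, shows that polylogarithmically many tangents describe a convex function on the plane well enough to improve either the iterate or the lower bound. The remaining devices are known, and are credited where they are used.

In Section 2 we develop the method and prove the main result, Theorem 3. Section 3 applies it to the spatial median and its perturbed version, and Section 4 to flows and linear programs. Section 5 discusses the limits of the result. The planar approximation lemma is proved in Appendix A, and the passage to integer flow problems in Appendix B.

## 2 Pairwise convex minimisation

We write $B\triangleq[-1,1]^m$, $p_{[k]}\triangleq(p_{i(k)},p_{j(k)})$, $t_+\triangleq\max\{t,0\}$ and $t_-\triangleq(-t)_+$. The componentwise product, minimum and maximum of vectors are denoted by $\circ$, $\wedge$ and $\vee$. A *$\delta$-minimiser* is a feasible point whose value exceeds the minimum by at most $\delta$. The accuracies $\delta$ and $\varepsilon$ always lie in $(0,1/2]$. When a single index $k$ is under discussion, we drop it and write $i,j$ for $i(k),j(k)$.

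Time is measured in arithmetic operations and comparisons on real numbers. A call to a function evaluation routine counts as one operation.

By a *flow problem* we mean an ordinary minimum-cost flow problem with integer data, for which we require an optimal flow and optimal node potentials. Suppose that there are $N$ arcs and that the data are bounded by $U\ge2$. We use the following two results.

* An optimal flow can be found deterministically in time $N^{1+o(1)}\log^2U$; see [3], which builds on [4].
* If the arc lengths are integers bounded by $U$ in absolute value and there is no negative cycle, single-source distances can be found by a Las Vegas algorithm in expected time $O(N\log^8N\log U)$; see [2].

Optimal potentials are distances in the residual graph of an optimal flow. A flow problem is therefore solved exactly in expected time

$$N^{1+o(1)}\log^2U. \tag{3}$$

This subroutine is our only use of randomness.

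### 2.1 Homogeneous inequalities

Linear programs with difference constraints are dual to flow problems. We need this fact for real data and with exact feasibility. The rounding argument is given in Appendix B.

**Lemma 1.** *Let $\|c\|_1\le1$, let $s_1,\dots,s_N\ge0$, and let $Q\subset B$ be a box containing $0$. A $\delta$-minimiser of $c^Td$ on*

$$\{d\in Q\mid d_{i(k)}-d_{j(k)}\le s_k\ \ (k=1,\dots,N)\}$$

*can be obtained from one flow problem with $N+2m$ arcs and data of magnitude $O(m/\delta)$.*

We next allow gains, but no constant terms, and confine each variable to a range of ratio two. The idea of rescaling the nodes of a network with gains and then solving an ordinary flow problem goes back to [22, 12]. The repeated solution of an approximate residual problem is iterative refinement, as in [1].

**Lemma 2.** *Let $\|c\|_1\le1$ and $\gamma_1,\dots,\gamma_N\ge1$. A $\delta$-minimiser of $c^Tx$ on*

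$$X\triangleq\{x\in[1/2,1]^m\mid x_{i(k)}\le\gamma_kx_{j(k)}\ \ (k=1,\dots,N)\}$$

*can be found by $O(\log(1/\delta))$ applications of Lemma 1 with accuracy $\delta/8$.*

*Proof.* Start from $(1,\dots,1)\in X$. Given $x\in X$, write the next point as $x\circ(1+d)$, and put $s_k\triangleq\gamma_kx_j/x_i-1\ge0$. The bounds on the variables become $d\in Q$, for a box $Q$ with $0\in Q\subset[-1/2,1]^m$. The other constraints become

$$d_i-d_j\le s_k(1+d_j). \tag{4}$$

Apply Lemma 1 to the objective $(c\circ x)^Td$ and the constraints $d_i-d_j\le s_k/2$. These imply (4), because $1+d_j\ge1/2$. The next point therefore lies in $X$.

If $x\circ(1+d^*)$ is optimal, then (4) gives $d_i^*-d_j^*\le2s_k$. Thus $d^*/4$ is feasible in the problem just solved. An optimality gap $\Gamma$ is consequently replaced by at most $3\Gamma/4+\delta/8$. The initial gap is at most one, and the claim follows. □

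### 2.2 Inequalities with constant terms

Let $\gamma_k>0$ and $b_k\ge0$ for $k=1,\dots,N$, and let $\bar w\in\mathbb R^m$ have positive components. For $t\ge1$ define

$$P(t)\triangleq\{w\mid 0\le w\le\bar w,\ \ w_{i(k)}\le\gamma_kw_{j(k)}+tb_k\ \ (k=1,\dots,N)\}.$$

The next theorem reaches the optimal value over $P(1)$ at a point of $P(t)$, for a logarithmic $t$. The comparison of minimisers through $\wedge$ and $\vee$ in its proof is a standard tool of lattice programming [21].

**Theorem 1.** *Suppose $\bar w\in P(1)$ and $\sum_i|c_i|\bar w_i\le1$, and let $T\triangleq\lceil\log_2(2/\delta)\rceil$. Then $T$ applications of Lemma 2, with accuracy $\delta'\triangleq\delta/(2T+2)$, give a point*

$$w\in P(2T+1)\quad\text{with}\quad c^Tw\le\min_{w'\in P(1)}c^Tw'+\delta.$$

*Proof.* Set $w^0\triangleq\bar w$. Given $w^r>0$, let $u_k^r\triangleq(w_i^r-\gamma_kw_j^r)_+$, and define

$$C_r\triangleq\Big\{w\ge0\ \Big|\ w_i-\gamma_kw_j\le(u_k^r+2b_k)\frac{w_j}{w_j^r}\ \text{ for all }k\Big\},$$

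$$X_r\triangleq\{w\in C_r\mid w^r/2\le w\le w^r\}.$$

In the variables $x$ given by $w=w^r\circ x$, the inequalities of $C_r$ read

$$x_i\le\frac{\gamma_kw_j^r+u_k^r+2b_k}{w_i^r}\,x_j .$$

The coefficient is at least one, and $\|c\circ w^r\|_1\le1$. We may therefore use Lemma 2 to compute a $\delta'$-minimiser $w^{r+1}$ of $c^Tw$ on $X_r$.

Since $w^{r+1}\le w^r$, we have $u_k^{r+1}\le u_k^r+2b_k$. Also $u_k^0\le b_k$. Hence $w^r\in P(2r+1)$ for every $r$.

To estimate the value, let $w^*$ be a minimiser on $P(1)$, and put $z^r\triangleq w^*\wedge w^r$. We claim that

$$z^r\vee w^{r+1}\in X_r\qquad\text{and}\qquad\hat w\triangleq\tfrac12(z^r+w^r)\in X_r. \tag{5}$$

Both points lie between $w^r/2$ and $w^r$, so only the inequalities of $C_r$ need to be checked. Each of these has the form $w_i\le\gamma'w_j$ with $\gamma'>0$. In particular, $C_r$ is closed under $\wedge$.

Consider first $y\triangleq w^*\vee w^{r+1}$ and a fixed inequality. If $y_i=w_i^{r+1}$, then $y_i\le\gamma'w_j^{r+1}\le\gamma'y_j$. Otherwise $y_i=w_i^*$, and since $y_j\ge w_j^r/2$,

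$$y_i-\gamma_ky_j\le w_i^*-\gamma_kw_j^*\le b_k\le2b_k\,y_j/w_j^r .$$

Thus $y\in C_r$, and so $z^r\vee w^{r+1}=y\wedge w^r\in C_r$.

Consider next $\hat w$. If $z_j^r=w_j^r$, then $\hat w_j=w_j^r$ and $\hat w_i\le w_i^r$, so the inequality holds. Otherwise $z_j^r=w_j^*$, whence $z_i^r-\gamma_kz_j^r\le b_k$ and

$$\hat w_i-\gamma_k\hat w_j\le\tfrac12(u_k^r+b_k)\le(u_k^r+2b_k)\,\hat w_j/w_j^r .$$

This proves (5).

Because $z^r\wedge w^{r+1}=z^{r+1}$, the first part of (5) gives

$$c^Tz^{r+1}=c^Tz^r+c^Tw^{r+1}-c^T(z^r\vee w^{r+1})\le c^Tz^r+\delta'.$$

As $z^0=w^*$, it follows that $c^Tz^r\le c^Tw^*+r\delta'$. Put $\Gamma_r\triangleq c^T(w^r-w^*)$. For $r<T$, the second part of (5) now gives

$$\Gamma_{r+1}\le c^T(\hat w-w^*)+\delta'\le\tfrac12\Gamma_r+\tfrac12(T+1)\delta'.$$

Since $\Gamma_0\le1$, we obtain $\Gamma_T\le2^{-T}+(T+1)\delta'\le\delta$. The last iterate is therefore the required point. □

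### 2.3 Directions of descent

We call the positive part of an affine function a *hinge*. Theorem 1 allows us to capture a logarithmic fraction of the possible decrease of a sum of two-variable hinges. To handle arbitrary signs we double the variables, as in [13]. Here the two copies represent the positive and negative parts of a step.

**Lemma 3.** *Let $Q\subset[-2,2]^m$ be a box with $0\in\operatorname{int}Q$, and let*

$$\hat H(h)\triangleq g^Th+\sum_{k=1}^N(\alpha_kh_{i(k)}+\beta_kh_{j(k)}-b_k)_+,\qquad b_k\ge0.$$

*Suppose $S\ge1$ and $\|g\|_1+\sum_k(|\alpha_k|+|\beta_k|)\le S$. Put $\kappa\triangleq4\lceil\log_2(12S/\delta)\rceil+2$. Then one application of Theorem 1, with $O(N+m)$ variables and inequalities and accuracy $\delta/(6S)$, gives $h\in\operatorname{int}Q$ such that*

$$\hat H(h)\le\frac1\kappa\Big(\min_Q\hat H+\delta\Big).$$

*Proof.* We allow negative indices by setting $h_{-i}\triangleq-h_i$, and may then assume $\alpha_k,\beta_k\ge0$. Terms with $\alpha_k=\beta_k=0$ vanish and are discarded. For each signed index $i$, introduce a variable $w_i\in[0,\bar w_i]$, where $\bar w_i\triangleq\max_{h\in Q}h_i\in(0,2]$. Define

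$$G_t(w)\triangleq\sum_{i=1}^mg_i(w_i-w_{-i})+\sum_{k=1}^N\Big[(\alpha_kw_i-\beta_kw_{-j}-tb_k)_++(\beta_kw_j-\alpha_kw_{-i}-tb_k)_+\Big].$$

For real $x,y$ and $b\ge0$ we have

$$(x_+-y_--b)_++(y_+-x_--b)_+\le(x+y-b)_+ .$$

For $x,y\ge0$, this is the superadditivity of $(\cdot-b)_+$ on $[0,\infty)$. For opposite signs it is an equality, and for $x,y\le0$ the left side is zero. Taking $w_i=(h_i)_+$ therefore shows that

$$\min G_1\le\min_Q\hat H. \tag{6}$$

Conversely, let $0\le w\le\bar w$ and $t\ge1$, and put $h_i\triangleq(w_i-w_{-i})/(2t)$. Then $h\in\operatorname{int}Q$, and the subadditivity of the positive part gives

$$\hat H(h)\le G_t(w)/(2t). \tag{7}$$

It remains to write $G_t$ in the form required by Theorem 1. Replace each hinge $(\alpha w_i-\beta w_{-j}-tb)_+$ by the linear expression $y-\beta w_{-j}$, where the new variable $y\in[0,2(\alpha+\beta)]$ is subject to

$$\alpha w_i\le y+tb,\qquad\beta w_{-j}\le y.$$

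Minimisation over $y$ recovers the hinge. We divide these inequalities by $\alpha$ and $\beta$ respectively, omitting an inequality if its coefficient is zero. The feasible set is then of the form $P(t)$.

The vector of all upper bounds belongs to $P(1)$. The sum of the absolute objective coefficients, weighted by these bounds, is at most $4\|g\|_1+6\sum_k(\alpha_k+\beta_k)\le6S$. After dividing the objective by $6S$, Theorem 1 yields $w$ with $G_t(w)\le\min G_1+\delta$ for $t=\kappa/2$. The claim follows from (6) and (7). □

Repeating such steps solves the piecewise linear case of (1). We shall also need multipliers, which we obtain by smoothing [18]. The interpolation at geometrically spaced points in the proof is similar to a compression step in [5].

**Theorem 2.** *Let $\ell_0,\dots,\ell_N$ be affine functions on $\mathbb R^m$, where $m\le2N$ and $\|\nabla\ell_0\|_1\le N$. For $k\ge1$, suppose that $\ell_k$ depends on at most two variables and that $\|\nabla\ell_k\|_1\le1$. Put $H\triangleq\ell_0+\sum_{k=1}^N(\ell_k)_+$. Then we can find $x\in B$ and $\lambda\in[0,1]^N$ with*

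$$H(x)\le\min_B\Big(\ell_0+\sum_{k=1}^N\lambda_k\ell_k\Big)+\delta \tag{8}$$

*by solving $O(\log^4(N/\delta))$ flow problems. Each has $O(N\log(N/\delta))$ arcs and data of magnitude $(N/\delta)^{O(1)}$. The remaining work is $N\log^{O(1)}(N/\delta)$.*

*Proof.* Set $\mu\triangleq\delta/N$, $\theta\triangleq\delta\mu/(8N)$ and $\delta_1\triangleq\delta\theta/4$, and define

$$\psi(t)\triangleq\max_{0\le\lambda\le1}(\lambda t-\mu\lambda^2/2),\qquad R(p)\triangleq\ell_0(p)+\sum_{k=1}^N\psi(\ell_k(p)).$$

The derivative $\psi'$ takes values in $[0,1]$ and is $1/\mu$-Lipschitz. Moreover, $t_+\le t\psi'(t)+\mu/2$.

We first show that it suffices to find a $\delta_1$-minimiser $x$ of $R$ on $B$. Put $\lambda_k\triangleq\psi'(\ell_k(x))$ and $\ell_\lambda\triangleq\ell_0+\sum_k\lambda_k\ell_k$. Then $\nabla\ell_\lambda=\nabla R(x)$ and $H(x)\le\ell_\lambda(x)+\delta/2$. For $p\in B$ and $k\ge1$ we have $|\ell_k(p)-\ell_k(x)|\le2$, and so

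$$-\delta_1\le R(x+\theta(p-x))-R(x)\le\theta\big(\ell_\lambda(p)-\ell_\lambda(x)\big)+2N\theta^2/\mu.$$

Hence $\ell_\lambda(x)\le\ell_\lambda(p)+\delta/2$, which gives (8).

To minimise $R$, start from $x=0$. At an iterate $x\in\operatorname{int}B$, let

$$D_k(t)\triangleq\psi(\ell_k(x)+t)-\psi(\ell_k(x))-\psi'(\ell_k(x))\,t.$$

This function is convex and non-negative, and $D_k(0)=0$. Its slopes lie in an interval of length one that contains zero. Let $\tau$ be the largest power of two not exceeding $\delta_1/(8N)$. Let $\hat D_k$ be the piecewise linear interpolant of $D_k$ at the nodes $0,\pm\tau,\pm2\tau,\pm4\tau,\dots,\pm2$. For $|t|\le2$ we have

$$D_k(t)\le\hat D_k(t)\qquad\text{and}\qquad\hat D_k(t/2)\le D_k(t)/2+\tau. \tag{9}$$

The first inequality follows from convexity. The second is clear if $|t|/2\le\tau$. If $t/2$ lies between positive nodes $s$ and $2s$, then $2s\le t$, and convexity gives

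$$\frac{\hat D_k(t/2)}{t/2}\le\frac{D_k(2s)}{2s}\le\frac{D_k(t)}t .$$

Negative $t$ is treated in the same way.

On $[-2,2]$, the function $\hat D_k$ is a sum of $O(\log(1/\tau))$ terms $c(\pm t-b)_+$ with $b,c\ge0$, and the coefficients $c$ add up to at most one. Lemma 3 therefore applies, with $Q=B-x$ and $S=3N$, to

$$\hat H(h)\triangleq\nabla R(x)^Th+\sum_{k=1}^N\hat D_k(\nabla\ell_k^Th).$$

Let $x^*$ minimise $R$ on $B$, and put $\Gamma\triangleq R(x)-R(x^*)$. By (9),

$$R(x+h)-R(x)\le\hat H(h)\quad(h\in Q),\qquad\hat H\big(\tfrac12(x^*-x)\big)\le-\Gamma/2+\delta_1/8.$$

Apply Lemma 3 with accuracy $\delta_1/8$, and move to $x+h\in\operatorname{int}B$. The new gap $\Gamma'$ satisfies

$$\Gamma'-\delta_1/2\le\Big(1-\frac1{2\kappa}\Big)(\Gamma-\delta_1/2).$$

Initially $\Gamma\le2N$, and $\kappa=O(\log(N/\delta))$. Thus $O(\log^2(N/\delta))$ steps suffice. By Theorem 1 and Lemmas 1 and 2, each step uses $O(\log^2(N/\delta))$ flow problems of the stated size. Setting up each of them takes $N\log^{O(1)}(N/\delta)$ operations. □

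### 2.4 Lower bounds and the method

We now return to (1), and denote its objective by $F$.

**Assumption 1.** We have $m\le2N$ and $\|v\|_1\le2N$. Each $\varphi_k:[-1,1]^2\to\mathbb R$ is convex. A routine returns, at any point of the square, the value of $\varphi_k$ and a subgradient with components in $[-1,1]$.

A *tangent* of a convex function is the affine minorant determined by such a value and subgradient. The method keeps a point $p\in B$ and, for each $k$, a convex combination $\underline\varphi_k$ of tangents of $\varphi_k$. These define the lower bound

$$\Lambda\triangleq\min_{x\in B}\Big(\sum_{k=1}^N\underline\varphi_k(x_{[k]})-v^Tx\Big)\le\min_BF,$$

which can be computed in $O(N)$ operations. We write $\Gamma\triangleq F(p)-\Lambda$ for the gap, and set

$$E_0(x)\triangleq\sum_{k=1}^N\underline\varphi_k(x_{[k]})-v^Tx-\Lambda,\qquad E_k\triangleq\varphi_k-\underline\varphi_k\quad(k=1,\dots,N).$$

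All these functions are non-negative on their domains, $E_0$ is affine, and

$$F(x)-\Lambda=E_0(x)+\sum_{k=1}^NE_k(x_{[k]}). \tag{10}$$

Approximating $E_k$ uniformly within $s$ can require a number of tangents that is a power of $1/s$. Far fewer suffice if we may both halve the step and multiply the approximation by a constant. The following lemma is proved in Appendix A.

**Lemma 4.** *Let $E:[-1,1]^2\to[0,\infty)$ be convex, with a routine that returns values, and subgradients with components in $[-2,2]$. Let $o\in[-1,1]^2$ and $s\in(0,1/2]$. In $\log^{O(1)}(1/s)$ operations we can find $K=O(\log^4(1/s))$ tangents $\ell_1,\dots,\ell_K$ of $E$ such that*

$$E\Big(\frac{o+x}2\Big)\le\frac34E(o)+s+6\max\{0,\ell_1(x),\dots,\ell_K(x)\}\quad\text{for all }x\in[-1,1]^2. \tag{11}$$

**Algorithm 1** (Pairwise convex minimisation)**.**

1. Set $p=0$, and let each $\underline\varphi_k$ be a tangent of $\varphi_k$ at $0$.
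2. If $\Gamma\le\varepsilon$, stop.
3. For $k=1,\dots,N$, apply Lemma 4 to $E_k$ with $o=p_{[k]}$ and $s=\varepsilon/(16N)$. Let $K$ be the larger of $4$ and the greatest number of tangents obtained. Pad each list with zero functions to get $\ell_{k,1},\dots,\ell_{k,K}$.
4. Apply Theorem 2, with accuracy $\varepsilon/(96K)$, to
$$H(x)\triangleq E_0(x)+\frac1K\sum_{k=1}^N\sum_{r=1}^K\big(\ell_{k,r}(x_{[k]})\big)_+ .$$
Denote the result by $x$ and $(\lambda_{k,r})$.
5. If $H(x)\le\Gamma/(48K)$, replace $p$ by $(p+x)/2$. Otherwise replace each $\underline\varphi_k$ by $\underline\varphi_k+K^{-1}\sum_r\lambda_{k,r}\ell_{k,r}$. Return to Step 2.

### 2.5 Convergence

**Lemma 5.** *Under Assumption 1, Algorithm 1 is well defined, and each $\underline\varphi_k$ remains a convex combination of tangents of $\varphi_k$. Each iteration multiplies $\Gamma$ by at most $1-1/(96K)$.*

*Proof.* Each function $\underline\varphi_k+\ell_{k,r}$ is either a tangent of $\varphi_k$ or equal to $\underline\varphi_k$. Since $\lambda_{k,r}\ge0$ and $K^{-1}\sum_r\lambda_{k,r}\le1$, Step 5 forms a convex combination of $\underline\varphi_k$ and these functions. By induction, $\underline\varphi_k$ is always a convex combination of tangents, and so $\|\nabla\underline\varphi_k\|_\infty\le1$.

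Lemma 4 therefore applies in Step 3. Furthermore, $\|\nabla\ell_{k,r}\|_1/K\le1$ and $\|\nabla E_0\|_1\le4N\le NK$. Hence Theorem 2 applies in Step 4, with $NK$ hinges.

Let $\Gamma>\varepsilon$, and suppose first that $H(x)\le\Gamma/(48K)$. We use (10) and (11), together with the fact that $E_0$ is affine and non-negative, to get

$$F\Big(\frac{p+x}2\Big)-\Lambda\le\frac34\Gamma+\frac\varepsilon{16}+6KH(x)\le\frac{15}{16}\Gamma.$$

In the other case, (8) shows that the new lower bound $\Lambda'$ satisfies

$$\Lambda'-\Lambda=\min_{y\in B}\Big(E_0(y)+\frac1K\sum_{k,r}\lambda_{k,r}\ell_{k,r}(y_{[k]})\Big)\ge H(x)-\frac\varepsilon{96K}\ge\frac\Gamma{96K}.$$

In both cases the gap decreases as claimed. □

**Theorem 3.** *Suppose Assumption 1 holds, and put $L\triangleq\log(N/\varepsilon)$. Algorithm 1 finds $p\in B$ and convex combinations $\underline\varphi_k$ of tangents of $\varphi_k$ such that*

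$$F(p)\le\min_{x\in B}\Big(\sum_{k=1}^N\underline\varphi_k(x_{[k]})-v^Tx\Big)+\varepsilon\le\min_BF+\varepsilon. \tag{12}$$

*It solves $O(L^9)$ flow problems, each with $O(NL^5)$ arcs and data of magnitude $(N/\varepsilon)^{O(1)}$, and performs $NL^{O(1)}$ other operations and evaluations. Its expected running time is therefore*

$$N^{1+o(1)}\log^{O(1)}(1/\varepsilon).$$

*Proof.* Initially $\Gamma\le4N$, and in every iteration $K=O(L^4)$. By Lemma 5, the algorithm stops after $O(L^5)$ iterations, and (12) is its stopping condition. Each iteration applies Lemma 4 to $N$ functions, and Theorem 2 once, with $O(NL^4)$ hinges. This gives the stated counts. The running time follows from (3). □

**Remark 1.** Other boxes and Lipschitz constants are handled by rescaling. Suppose the box has half-widths $R_i>0$, the subgradient components corresponding to $p_i$ are bounded by $\Delta/R_i$, and $\sum_i|v_i|R_i\le2N\Delta$. Then Theorem 3 gives an $\varepsilon\Delta$-minimiser in the same time.

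## 3 Applications: the spatial median of incomplete data

Consider (2) with $W_i=\operatorname{diag}(W_{i1},\dots,W_{im})$, $W_{ij}\ge0$ and $q_i\in[1,\infty]$. Let $N$ be the number of positive weights $W_{ij}$. We assume that each point and each coordinate has at least one positive weight, so that $n,m\le N$. In this section, taking a real power counts as one operation.

For $1<q\le\infty$, let $q'\in[1,\infty)$ be the conjugate exponent. For $t\in\mathbb R$ and $\eta\ge0$, define

$$\chi_q(t,\eta)\triangleq\max_{|y|\le1}\big(yt-\eta|y|^{q'}\big),\qquad\chi_1(t,\eta)\triangleq|t|.$$

These functions are convex and non-negative. For $q>1$, a maximiser $y$ is available in closed form, and $(y,-|y|^{q'})\in[-1,1]^2$ is a subgradient. The slopes are thus bounded independently of $q$.

**Lemma 6.** *For every vector $x$ and every $q\in[1,\infty]$,*

$$\|x\|_q=\min_{\eta\ge0}\Big(\eta+\sum_j\chi_q(x_j,\eta)\Big),$$

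*and the minimum is attained at some $\eta\le\|x\|_q$.*

*Proof.* For $q=1$, take $\eta=0$. Otherwise $\|x\|_q$ is the maximum of $y^Tx$ subject to $\|y\|_\infty\le1$ and $\sum_j|y_j|^{q'}\le1$. The formula is the Lagrangian dual with respect to the last constraint. The point $y=0$ is strictly feasible, so there is no duality gap and the minimum is attained. The bound on $\eta$ follows from $\chi_q\ge0$. □

**Theorem 4.** *Each of the following can be computed in expected time $N^{1+o(1)}\log^{O(1)}(1/\varepsilon)$, uniformly in the data, the weights and the exponents.*

*i) An $\varepsilon\Delta$-minimiser of $f(p)-v^Tp$ on a given box $Q$ with centre $p^0$ and half-widths $R_j>0$, where*

$$\Delta\triangleq\sum_{i,j}W_{ij}\big(|p_j^0-a_{ij}|+R_j\big)+\sum_j|v_j|R_j. \tag{13}$$

*ii) A point $p\in\mathbb R^m$ with $f(p)\le(1+\varepsilon)\min_{\mathbb R^m}f$.*

*Proof.* On $Q$, every term of $f$ is at most $\Delta$. By Lemma 6, the function $f(p)-v^Tp$ is therefore the minimum over $\eta\in[0,\Delta]^n$ of

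$$\sum_{(i,j):\,W_{ij}>0}\chi_{q_i}\big(W_{ij}(p_j-a_{ij}),\eta_i\big)+\sum_{i=1}^n\eta_i-v^Tp.$$

This is a problem of the form (1), with $N$ terms and $m+n\le2N$ variables. It satisfies the bounds of Remark 1, which proves (i).

For (ii), choose for each $j$ an index $i$ with the largest weight $\omega_j\triangleq\max_iW_{ij}$, and set $p_j^0\triangleq a_{ij}$. The function $f$ is coercive. Let $p^*$ be a minimiser, with value $f^*$. Then $\omega_j|p_j^*-p_j^0|\le f^*$, and so for all $i,j$,

$$W_{ij}|p_j^0-a_{ij}|\le\omega_j|p_j^0-p_j^*|+W_{ij}|p_j^*-a_{ij}|\le2f^*.$$

In particular, $f(p^0)\le2Nf^*$. If $f(p^0)=0$, we are done. Otherwise take $R_j\triangleq f(p^0)/\omega_j$ and $v=0$. The resulting box contains $p^*$, and

$$\Delta\le2Nf^*+Nf(p^0)\le4N^2f^*.$$

Now apply (i) with $\varepsilon/(4N^2)$ in place of $\varepsilon$. □

In [24], a point $p$ is called semi-critical for $f-\nu$ if it minimises $x\mapsto f(x)-v^Tx$ for some $v\in\partial\nu(p)$. Combining Theorem 4 with the usual DC iteration [19] gives a quantitative result for this notion, with no condition on the overlap of the data.

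**Corollary 1.** *Let $Q$ be a box as in Theorem 4(i). Let $\nu$ be finite and convex, with a routine that returns, at each $p\in Q$, some $v\in\partial\nu(p)$ with $\sum_j|v_j|R_j\le V$. Define $\Delta$ by (13), with $V$ in place of the last sum. Then $O(1/\varepsilon)$ calls to this routine and to Theorem 4(i) give $p\in Q$ and $v\in\partial\nu(p)$ such that $p$ is an $\varepsilon\Delta$-minimiser of $x\mapsto f(x)-v^Tx$ on $Q$.*

*Proof.* At the current point $p$, obtain $v$ and compute an $\varepsilon\Delta/2$-minimiser $p'$ of the tilted function. If $p'$ improves this function by at most $\varepsilon\Delta/2$, then $p$ has the required property. Otherwise move to $p'$. By the convexity of $\nu$, this decreases $f-\nu$ by more than $\varepsilon\Delta/2$. Since $f-\nu$ varies by at most $2\Delta$ on $Q$, there are at most $4/\varepsilon$ moves. □

**Remark 2.** Two special cases of Theorem 4(i) deserve mention.

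i) With all $a_i=0$ and $Q=B$, it approximately minimises $g^Tz+\sum_i\|W_iz\|_2$ over the unit cube. This is the search for a direction of descent at a point of non-differentiability. It is solved exactly, over the Euclidean ball, in [24, Appendix B] when the sets of observed fields are nested or disjoint. Here they may overlap arbitrarily.

ii) Let $\alpha,\beta\ne0$, and let $M$ be sufficiently large. On $B$ we then have
$$\|(\alpha p_i+M,\ \beta p_j-b-M)\|_\infty=(\alpha p_i+\beta p_j-b)_+-\beta p_j+b+M.$$
The tilted $\ell_\infty$ median with at most two observed fields per point thus contains every sum of two-variable hinges. Any bound that covers $q=\infty$ must therefore also cover linear programs with two variables per inequality.

## 4 Applications: generalised flows and linear programs

The minorants in (12) solve a dual problem. Consider a network with $m\le2N$ nodes and $N$ arcs. Arc $k$ contributes $y_k$ to node $i(k)$ and $y_k'$ to node $j(k)$, at cost $t_k$. The triple $(y_k,y_k',t_k)$ must belong to a compact convex set $Z_k\subset[-1,1]^3$. Related models are considered in [25, 9]. With $e_i$ denoting the unit vectors, the problem is

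$$\min\Big\{\sum_{k=1}^Nt_k\ \Big|\ (y_k,y_k',t_k)\in Z_k,\ \ \sum_{k=1}^N(y_ke_{i(k)}+y_k'e_{j(k)})=b\Big\}. \tag{14}$$

**Theorem 5.** *Suppose that (14) is feasible, with optimal value $t^*$, and that a routine maximises linear functions over each $Z_k$. In expected time $N^{1+o(1)}\log^{O(1)}(1/\varepsilon)$ we can find $(y_k,y_k',t_k)\in Z_k$ with*

$$\sum_kt_k\le t^*+\varepsilon\qquad\text{and}\qquad\Big\|\sum_k(y_ke_{i(k)}+y_k'e_{j(k)})-b\Big\|_1\le\varepsilon.$$

*Proof.* Let $M\triangleq(2N+1)/\varepsilon$ and $v\triangleq b$, and define

$$\varphi_k(x,x')\triangleq\max_{(y,y',t)\in Z_k}(yx+y'x'-t/M).$$

Feasibility implies $\|b\|_1\le2N$, so Assumption 1 holds. Inserting an optimal solution of (14) into these maxima shows that $F\ge-t^*/M$.

Every tangent supplied by the routine has the form $yx+y'x'-t/M$ with $(y,y',t)\in Z_k$. Since $Z_k$ is convex, the same holds for convex combinations of tangents. Apply Theorem 3 with accuracy $\varepsilon/M$, and read $(y_k,y_k',t_k)\in Z_k$ from the coefficients of $\underline\varphi_k$. Let $r$ be the residual of the equality constraint in (14). Then (12) gives

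$$-\frac{t^*}M\le-\|r\|_1-\frac1M\sum_kt_k+\frac\varepsilon M.$$

Hence $\sum_kt_k+M\|r\|_1\le t^*+\varepsilon$. As $t^*-\sum_kt_k\le2N$, both claims follow. □

**Example 1.** Let $g,c:[0,1]\to[0,1]$ be continuous, with $g$ concave and $c$ convex. An arc with gain function $g$, cost function $c$ and free disposal corresponds to

$$Z=\{(-y,y',t)\mid0\le y\le1,\ \ 0\le y'\le g(y),\ \ c(y)\le t\le1\}.$$

The routine needed in Theorem 5 then maximises a concave function of one variable.

**Corollary 2.** *Let the entries of $A$, $c$ and $u$ be bounded by $U\ge1$ in absolute value, and let $m\le2N$. For a feasible program of either kind below, with optimal value $c^*$, the stated point can be found in expected time $N^{1+o(1)}\log^{O(1)}(U/\varepsilon)$.*

*i) For $\min\{c^Ty\mid Ay=b,\ 0\le y\le u\}$, where $A\in\mathbb R^{m\times N}$ has at most two non-zeros per column: a point $0\le y\le u$ with $\|Ay-b\|_1\le\varepsilon$ and $c^Ty\le c^*+\varepsilon$.*

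*ii) For $\min\{c^Tp\mid Ap\le b,\ \|p\|_\infty\le U\}$, where $A\in\mathbb R^{N\times m}$ has at most two non-zeros per row: a point with $\|p\|_\infty\le U$, $\|(Ap-b)_+\|_1\le\varepsilon$ and $c^Tp\le c^*+\varepsilon$.*

*Proof.* For (i), let the rows $i(k)$ and $j(k)$ contain the non-zeros of column $k$. Let $Z_k$ be the segment from $0$ to $U^{-2}u_k(A_{i(k),k},A_{j(k),k},c_k)$. Apply Theorem 5 with right-hand side $b/U^2$ and accuracy $\varepsilon/U^2$.

For (ii), let $M\triangleq(2mU^2+1)/\varepsilon$. By Remark 1 with $\Delta=MU^2$, we can find an $\varepsilon$-minimiser $p$ of $c^Tp+M\|(Ap-b)_+\|_1$ on the box in the stated time. Its value is at most $c^*+\varepsilon$. Since $c^*-c^Tp\le2mU^2$, the claim follows. □

Part (i) includes capacitated generalised minimum-cost flow. The gains may be larger or smaller than one, and the costs may have either sign.

## 5 Final remarks

The number two in (1) is a natural boundary. By introducing partial sums, a linear inequality with $r$ non-zero coefficients can be rewritten as $O(r)$ constraints in at most three variables each. An analogue of Theorem 3 for terms in three variables would therefore solve every bounded linear program, in the sense of Corollary 2(ii), in time almost linear in its number of non-zeros.

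Our bounds count real arithmetic operations, and the dependence on $\log(1/\varepsilon)$ is polynomial. They do not give exact solutions of linear programs in almost-linear time, since those can require an exponentially small $\varepsilon$. The constants and logarithmic powers have not been optimised, and we make no claim about practical performance.

For the perturbed spatial median, and hence for the clustering problems of [24], Theorem 4 solves the convex subproblems to high accuracy in almost-linear time. Corollary 1 gives approximate semi-criticality on a box, and does not assert local or global optimality.

## A Approximation by tangents in the plane

We add tangents greedily, as in cutting plane and sandwich methods [15, 20]. The work lies in bounding their number.

*Proof of Lemma 4.* Translate the square so that $o=0$, and write $g\triangleq E(0)$. Start with no tangents. As long as (11) fails at some $x$, add a tangent of $E$ at $x/2$.

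The right side of (11) is affine on each cell of a polygonal subdivision of the square, and the left side is convex. If (11) fails anywhere, it therefore fails at a vertex of the subdivision. A round thus takes time polynomial in the current number of tangents. It remains to bound the number of rounds.

Let $y_r$ be the point at which the $r$th tangent $\ell_r$ is taken, and define

$$n_r\triangleq\nabla\ell_r,\qquad\tau_r\triangleq E(y_r),\qquad\sigma_r\triangleq g+n_r^Ty_r=\tau_r+g-\ell_r(0).$$

The failure of (11) at $2y_r$, and the inequality $\ell_r(0)\le g$, give

$$\sigma_r\ge\tau_r>\tfrac34g+s,\qquad\text{and}\qquad6\ell_r(2y_t)<\tau_t\quad\text{for }r<t. \tag{15}$$

Let $J$ be the rotation by a right angle, and put $\omega_r\triangleq n_r^TJy_r$. Since $\|y_r\|_\infty\le1$ and $\|n_r\|_\infty\le2$, the numbers $|\sigma_r-g|$ and $|\omega_r|$ are at most $4$. The bound on the subgradients also gives $|\tau_r-g|\le4$.

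We sort the indices into classes. Two indices belong to the same class if they agree in all of the following, where a dyadic interval is one of the form $[2^a,2^{a+1})$ with $a\in\mathbb Z$:

* the dyadic interval containing $\tau_r$;
* the dyadic interval containing $\sigma_r$;
* the dyadic interval containing $\|y_r\|_2$, with all values up to $s/36$ treated as one separate case;
* the sign of $\omega_r$ and the dyadic interval containing $|\omega_r|$, with all values $|\omega_r|\le s$ treated as one separate case.

There are $O(\log^4(1/s))$ classes. We show that each has bounded size. Fix finitely many indices in one class, and let $\sigma$ be the largest of their values $\sigma_r$. Then $\sigma_r\ge\sigma/2$ and $\tau_t\le2\tau_r$ for all these indices.

We first show that the points are separated. For $r<t$, (15) gives

$$\begin{aligned}
n_r^T(y_r-y_t)&=\tau_r-\tfrac12\ell_r(0)-\tfrac12\ell_r(2y_t)\\
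&>\tfrac12\sigma_r+\tfrac12\tau_r-\tfrac12g-\tfrac1{12}\tau_t
\ \ge\ \tfrac12\sigma_r-\tfrac13\tau_r\ \ge\ \tfrac16\sigma_r .
\end{aligned} \tag{16}$$

If the class has $\|y_r\|_2\le s/36$, the left side is at most $s/6<\sigma_r/6$, because $\|n_r\|_2<3$. Such a class has at most one member. We may therefore assume that the norms $\|y_r\|_2$ are positive and within a factor of two of each other.

We next bound the products $n_r^Ty_t$ for all $r$ and $t$. Since $\ell_r(y_t)\le\tau_t$ and $0\le g\le4\sigma_r/3$,

$$n_r^Ty_t\le\tau_t-\ell_r(0)=\tau_t-\tau_r+\sigma_r-g\le2\sigma,\qquad|n_r^Ty_r|=|\sigma_r-g|\le\sigma. \tag{17}$$

For a lower bound we use the fact that $y_r$ and $Jy_r$ span the plane. Thus

$$n_r^Ty_t=(n_r^Ty_r)\frac{y_r^Ty_t}{\|y_r\|_2^2}+X_{rt},\qquad X_{rt}\triangleq\omega_r\frac{(Jy_r)^Ty_t}{\|y_r\|_2^2}.$$

The first term has absolute value at most $2\sigma$. By (17), we therefore have $X_{rt}\le4\sigma$ for all $r,t$.

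If the class has $|\omega_r|\le s$, then $|X_{rt}|\le2s\le2\sigma$. Otherwise, the identity $(Jy_r)^Ty_t=-(Jy_t)^Ty_r$ gives

$$X_{rt}=-\frac{\omega_r\|y_t\|_2^2}{\omega_t\|y_r\|_2^2}\,X_{tr}.$$

The fraction lies in $(0,8]$, so $X_{rt}\ge-32\sigma$. In both cases $|n_r^Ty_t|\le34\sigma$.

Consider the seminorm $y\mapsto\max_r|n_r^Ty|$. In it, the points $y_t$ have size at most $34\sigma$, and by (16) their mutual distances exceed $\sigma/12$. The quotient by the kernel of the seminorm has dimension at most two. Comparing volumes of balls in this quotient shows that there are at most $(1+2\cdot34\cdot12)^2$ points. The procedure therefore stops after $O(\log^4(1/s))$ rounds. □

## B Calculating with integer data

*Proof of Lemma 1.* Introduce a variable $d_0$ fixed at zero. The bounds defining $Q$ then become $2m$ further constraints of the form $d_i-d_j\le s$ with $s\ge0$. Right-hand sides larger than $2$ may be replaced by $2$.

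Put $\delta'\triangleq\delta/(3m)$. Round every right-hand side, and every component of $c$, down to a multiple of $\delta'$. Denote the rounded objective vector by $\hat c$. Every feasible point of the rounded problem is feasible in the original one, and $|\hat c^Td-c^Td|\le m\delta'$ on $B$.

Let $d^*$ be optimal in the original problem. Sort the numbers $d_0^*=0,d_1^*,\dots,d_m^*$. Shorten each of the $m$ consecutive gaps by $\delta'$, or to zero if it is shorter than $\delta'$, while keeping the zeroth coordinate fixed. Each coordinate moves by at most $m\delta'$. A non-positive difference of coordinates remains non-positive, and a positive difference $t$ becomes at most $(t-\delta')_+$. The new point is thus feasible in the rounded problem, and its original objective value is at most $c^Td^*+m\delta'$. It follows that an exact solution of the rounded problem is a $3m\delta'$-minimiser of the original one.

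After division by $\delta'$, the rounded data are integers of magnitude $O(m/\delta)$. The dual program is a minimum-cost flow problem. It has an uncapacitated arc from $j$ to $i$, of cost $s/\delta'$, for each rounded constraint $d_i-d_j\le s$. Node $i\ge1$ has net outflow $\hat c_i/\delta'$, and node $0$ balances the total.

This flow problem is feasible, because every node is joined to node $0$ in both directions. The costs are non-negative, so imposing the capacity $\|\hat c\|_1/\delta'=O(m/\delta)$ on every arc does not change the optimal value. Given an optimal flow, the uncapacitated residual graph has no negative cycle. The distances from node $0$ in that graph, multiplied by $\delta'$, satisfy all the rounded constraints, with equality on arcs that carry flow. By complementary slackness, they solve the rounded problem. □
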